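# The Karcher Mean Has No Closed Form: The Limits of Finite Formulas for Averaging on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms average covariance matrices, hyperbolic embeddings, rotations and subspaces by minimizing a sum of squared geodesic distances. The minimizer has a simple formula for two points, and whether it has one for three is a long-standing question. We answer it in the negative. Consider the mean of $n\ge3$ points in an irreducible, non-flat symmetric space of rank $r$. On no open set of inputs can any of its coordinates be built from algebraic functions, solutions of linear differential systems, solutions of algebraic differential equations of order less than $nr$, and arbitrary analytic functions of two variables. The threshold $nr$ is exact. In particular, no finite neural network with piecewise analytic activations and eigendecomposition layers computes the mean. We also decide every individual dataset of positive definite matrices: its Karcher mean is a closed-form function of the weights if and only if the matrices are simultaneously diagonalizable by congruence.

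## 1. Introduction

The Fréchet mean is the basic summary statistic of data on a Riemannian manifold $\mathcal M$. For points $A_1,\dots,A_n$ and positive weights $w_1,\dots,w_n$ that sum to one, it is

$$X^\star=\operatorname*{argmin}_{X\in\mathcal M}\ \frac12\sum_{i=1}^n w_i\,d(X,A_i)^2. \tag{1}$$

It supplies class prototypes in brain–computer interfaces [4], centers the activations in Riemannian batch normalization [10], replaces convolution in networks for manifold-valued data [11], aggregates messages in hyperbolic graph networks [17], and averages rotations in computer vision [12].

The most studied instance is the cone $\mathbb S^p_{++}$ of positive definite matrices with $d(X,A)=\|\log(X^{-1/2}AX^{-1/2})\|_{\rm F}$, a multiple of the Fisher–Rao distance between centered Gaussians. Here $X^\star$ is called the *Karcher mean* [6, 14, 18]. It is the unique solution of

$$\sum_{i=1}^n w_i\log\big(X^{-1/2}A_iX^{-1/2}\big)=0. \tag{2}$$

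If $A_i=G\Delta_iG^\top$ for one invertible matrix $G$ and diagonal matrices $\Delta_i$, then

$$X^\star=G\,\Delta_1^{w_1}\cdots\Delta_n^{w_n}\,G^\top. \tag{3}$$

Any two matrices have such a representation. For three or more, the mean is computed by iteration [7] or obtained as a limit of other means [16]. The existence of a closed form is recorded as an open question in [9, § 3.3]. The lack of a formula also shapes geometric deep learning, where one must differentiate through a solver or use an approximation [10, 11, 17].

In this paper we prove that the missing formula does not exist. Our contributions are as follows.

- We show that on every irreducible, non-flat symmetric space of rank $r$, no coordinate of the mean of $n\ge3$ points has a closed form. This holds for all positive weights and on every open set of inputs. It remains true if arbitrary analytic functions of two variables are allowed.
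- We determine how complicated the mean is. Each coordinate, together with its derivatives, generates a field of transcendence degree exactly $nr$. No sequence of differential equations of lower order reaches it.
- We prove that the determinant is the only algebraic statistic of the Karcher mean with a closed form, up to reparametrization.
- We prove that (3) covers *all* datasets whose Karcher mean is a closed-form function of the weights. We also give three $2\times2$ integer matrices whose mean has a transcendental entry.

The closest earlier result is due to Wang and Lim [24], who use differential Galois theory to show that the logarithm and the distance of the Stiefel manifold are not elementary. On the spaces studied here, both are elementary, so the obstruction must come from averaging itself. Bajaj [3] showed that the Euclidean geometric median is not expressible by radicals. That function is algebraic, and thus a closed form in our sense. We know of no earlier impossibility theorem for (2).

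Our algebraic tools are due to Ax [2] and Rosenlicht [21, 22]. The strategy of showing that a transcendence degree is either zero or maximal comes from the work of Nishioka [19] and Umemura [23] on the first Painlevé equation. Its connection with Ax's theorem is known in model theory [1]. The new ingredient is a reduction to the invariant subspaces of a sensitivity matrix, which we analyze geometrically.

**Notation.** We write $\mathbb C(\theta)$ for the rational functions of $\theta=(\theta_1,\dots,\theta_q)$, and $\partial_s=\partial/\partial\theta_s$. An *algebraic function* is an analytic function that is algebraic over the rational functions of its arguments. The transcendence degree of a field extension is $\operatorname{trdeg}(F'/F)$. Finally, $h(z)=z\coth z$ with $h(0)=1$, and $\eta=\operatorname{Diag}(-1,1,\dots,1)$.

## 2. Overview of Main Results

In a symmetric space, the geodesic reflection at any point $X$ is an isometry. It induces a linear involution $\sigma_X$ of the Lie algebra of the isometry group. Table 1 lists the examples most common in machine learning. The full cone $\mathbb S^p_{++}$ is the product of the first example and a line.

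| Space | Model | Rank $r$ | Involution $\sigma_X$ |
|---|---|---|---|
| Positive definite matrices, $p\ge2$ | $X\in\mathbb S^p_{++}$, $\det X=1$ | $p-1$ | $\xi\mapsto-X\xi^\top X^{-1}$ |
| Hyperbolic space, $m\ge2$ | $X\in\mathbb R^{m+1}$, $X^\top\eta X=-1$, $X_0>0$ | $1$ | conjugation by $I+2XX^\top\eta$ |
| Sphere, $m\ge2$ | $X\in\mathbb R^{m+1}$, $X^\top X=1$ | $1$ | conjugation by $2XX^\top-I$ |
| Grassmannian, $m\ge3$, $(k,m)\ne(2,4)$ | orthogonal projectors of rank $0<k<m$ on $\mathbb R^m$ | $\min\{k,m-k\}$ | conjugation by $2X-I$ |
| Rotations, $m=3$ or $m\ge5$ | $X\in\mathrm{SO}(m)$ | $\lfloor m/2\rfloor$ | $(\xi,\zeta)\mapsto(X\zeta X^\top,X^\top\xi X)$ |

*Table 1. Irreducible symmetric spaces used in machine learning.*

**Theorem 1 (No closed form, informal).** *On any space in Table 1, no coordinate of the mean of $n\ge3$ points can be obtained from the data by finitely many of the following operations.*

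1. *Arithmetic, roots of polynomials, exponentials, logarithms and antiderivatives.*
2. *Solving a linear differential system of any size.*
3. *Solving an algebraic differential equation of order less than $nr$.*
4. *Applying any analytic function of one or two variables.*

Here is the idea. After normalizing determinants, equation (2) contains $nr$ logarithms of eigenvalues. A differential equation determines a logarithm only up to an additive constant, so the mean carries $nr$ constants of integration. A formula would have to fix these constants a few at a time.

We show that the constants left free at any stage form an invariant subspace of a matrix $M$, which describes how the eigenvalues react when the constants are shifted. This subspace must be the same for all inputs. For $n\ge3$, the eigenvalues belonging to one data point can be permuted independently of the others by moving the data. This rules out every nontrivial invariant subspace.

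Our results concern exact, finite formulas. They place no limit on numerical approximation. Limits, infinite series and unrestricted root finding are not among the permitted operations.

## 3. Fréchet Means on Symmetric Spaces

Section 3.1 defines closed forms and lists our assumptions. Section 3.2 states the main theorem and its three ingredients, and Section 3.3 derives consequences.

### 3.1. Assumptions

Let $U\subseteq\mathbb R^q$ be non-empty, open and connected. Let $\mathcal K$ be the field of quotients of complex-valued analytic functions of $\theta\in U$. A *differential field* is a field $F$ with $\mathbb C(\theta)\subseteq F\subseteq\mathcal K$ that is closed under all $\partial_s$. A formula that holds on $U$ also holds on its open subsets, so we may shrink $U$ whenever convenient.

**Definition 1 (Closed forms).** An extension $F\subseteq F'$ of differential fields is

- (a) *of order $k$* if $\operatorname{trdeg}(F'/F)\le k$;
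- (b) *linear* if $F'$ is generated over $F$ by the entries of an invertible matrix $Y$ such that all $(\partial_sY)Y^{-1}$ have entries in $F$;
- (c) *bivariate* if $F'$ is generated over $F$ by the functions $(\partial^\beta\phi)(u_1,u_2)$, $\beta\in\mathbb N_0^2$, where $u_1,u_2\in F$ are analytic and $\phi$ is holomorphic near their joint range.

A function has a *closed form* if it belongs to a finite tower over $\mathbb C(\theta)$ whose steps are of order one or linear. It has a *generalized closed form of order $k$* if the steps are of order $k$, linear or bivariate.

Steps of order one include algebraic functions, $\exp$, $\log$, functions with known gradient, the Lambert function and elliptic functions. They therefore cover eigendecompositions and matrix powers. Linear steps add the Bessel and hypergeometric functions, and steps of order two add the Painlevé transcendents. Bivariate steps add the gamma and zeta functions, and indeed every analytic spectral function of a matrix.

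**Assumption 1 (Geometry).** $\mathcal M$ is a locally irreducible, non-flat Riemannian symmetric space of rank $r$. Its points are described in analytic charts in which the entries of $\sigma_X$ are algebraic functions.

**Assumption 2 (Data).** We have $n\ge3$, and the weights are fixed and positive. The vector $\theta$ consists of the coordinates $a_1,\dots,a_n$ of the data and, optionally, passive variables $z$. Throughout $U$, the minimizer in (1) is unique, no $A_i$ lies in its cut locus, and the Hessian at the minimizer is nonsingular.

The last sentence of Assumption 2 holds automatically in non-positive curvature. On compact spaces it holds whenever the data lie in a sufficiently small ball [14]. By the implicit function theorem, the coordinates $x$ of $X^\star$ are analytic in $\theta$.

### 3.2. Inexpressibility of the Mean

Set $N=nr$. A *statistic* is an algebraic function $\psi(x,z)$ whose gradient in $x$ does not vanish identically. Every coordinate is a statistic.

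**Theorem 1 (No closed form, formal).** *Under Assumptions 1 and 2, no statistic of $X^\star$ has a generalized closed form of order $N-1$. Neither does the optimal value of (1).*

The proof needs some notation, detailed in Appendix A.2. Let $V_i$ be the tangent vector of the minimizing geodesic from $X^\star$ to $A_i$. Generically, $V_i=\iota_i\ell_i$, where $\ell_i$ lies in a fixed $r$-dimensional Euclidean space $\mathfrak a$ and $\iota_i$ is a linear isometry from $\mathfrak a$ into the tangent space. For positive definite matrices, $\ell_i$ lists the eigenvalues of the $i$-th logarithm in (2), and $\iota_i$ attaches the eigenvectors.

With $H$ the Hessian of (1) at $X^\star$, define block operators on $\mathfrak a^n$ by

$$S_{ij}=\iota_i^\top H^{-1}\iota_j,\qquad M_{ij}=w_jS_{ij}. \tag{4}$$

In suitable linear coordinates, $\ell=(\ell_1,\dots,\ell_n)$ is a vector in $\mathcal K^N$ whose componentwise exponential $\lambda=e^\ell$ depends algebraically on the mean and the data. For a differential field $F$, put

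$$\delta(F)=\operatorname{trdeg}\big(F(\ell,\lambda)/F\big). \tag{5}$$

The first step turns this number into linear algebra.

**Proposition 1 (Invariant subspace).** *Under Assumptions 1 and 2, every differential field $F$ determines a subspace $\mathcal C(F)\subseteq\mathbb C^N$ of dimension $\delta(F)$ that is invariant under $M(\theta)$ for all $\theta\in U$.*

The second step is geometric.

**Proposition 2 (Irreducibility).** *Under Assumptions 1 and 2, the following hold.*

- *(i) The only subspaces invariant under all $M(\theta)$ are $\{0\}$ and $\mathbb C^N$.*
- *(ii) The Jacobian of $\theta\mapsto M(\theta)$ has rank at least three on a dense subset of $U$.*

Thus $\delta(F)\in\{0,N\}$ for every $F$. The third step shows that no permitted operation jumps from $N$ to $0$.

**Proposition 3 (Persistence).** *Under Assumptions 1 and 2, the following hold.*

- *(i) $\delta(\mathbb C(\theta))=N$.*
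- *(ii) If $\delta(F)=N$ and $F\subseteq F'$ is of order $N-1$, linear or bivariate, then $\delta(F')=N$.*
- *(iii) If $\delta(F)=N$, then $F$ contains neither a statistic of $X^\star$ nor the optimal value of (1).*

Theorem 1 follows from Proposition 3 by induction along the tower.

### 3.3. Consequences of Inexpressibility

#### 3.3.1. Exact Order

The order $N-1$ in Theorem 1 cannot be increased.

**Proposition 4 (Exact order).** *Under Assumptions 1 and 2, the differential field generated by any one statistic of $X^\star$ has transcendence degree exactly $N$ over $\mathbb C(\theta)$. All coordinates of $X^\star$ are algebraic over this field.*

Nor can the number of variables in Definition 1(c) be increased in general. The mean of three points on the hyperboloid is a linear combination of them, with coefficients that are functions of their three pairwise distances.

#### 3.3.2. Finite Networks

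A *finite network* is a finite acyclic computational graph in which each node applies one of two kinds of function to earlier nodes: a real semialgebraic function, or a univariate function that is analytic outside a closed discrete set. This includes affine maps, ReLU, softmax attention, normalization, eigendecompositions, matrix logarithms, and layers that return the unique solution of a semidefinite program.

**Corollary 1 (No exact mean layer).** *Under Assumptions 1 and 2, no finite network with input $\theta$ agrees with a statistic of $X^\star$ on a non-empty open set.*

## 4. A Catalog of Means without Formulas

All spaces in Table 1 satisfy Assumption 1. Their irreducibility and ranks are classical [13, Chapter X]. The listed involutions are rational in the entries of $X$, and a suitable subset of these entries forms a chart in which the remaining entries are algebraic. We now sharpen Theorem 1 for the first two spaces.

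### 4.1. The Karcher Mean

Taking the trace in (2) gives $\det X^\star=\prod_i(\det A_i)^{w_i}$. No other feature of the Karcher mean has a formula.

**Corollary 2 (Only the determinant).** *Fix $p\ge2$, $n\ge3$ and positive weights. Let $\psi$ be an algebraic function of $X\in\mathbb S^p_{++}$ that is not a function of $\det X$ alone. Then on no open set of inputs does $\psi(X^\star)$ have a generalized closed form of order $n(p-1)-1$ in the entries of $A_1,\dots,A_n$.*

This applies to each entry, each eigenvalue, the trace and the condition number.

Corollary 2 leaves room for formulas tailored to special datasets, such as block-structured matrices or low-rank perturbations of the identity. We therefore fix the data and let $\theta=(w_1,\dots,w_{n-1})$ vary, as happens when the weights of a layer are learned. The constants in a formula may now depend on the data in any way.

**Theorem 2 (Classification of datasets).** *For any $A_1,\dots,A_n\in\mathbb S^p_{++}$, the following are equivalent.*

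- *(i) All entries of $X^\star(w)$ have closed forms on some non-empty open subset of the weight simplex.*
- *(ii) There is an invertible $G$ such that all matrices $G^{-1}A_iG^{-\top}$ are diagonal.*

An obstruction is visible even for a single numerical input.

**Proposition 5 (A transcendental instance).** *The top left entry of the equally weighted Karcher mean of the following matrices is transcendental:*

$$\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

### 4.2. The Hyperbolic Mean

For fixed weights, Theorem 1 applies to hyperbolic space with $N=n$. For fixed data, Theorem 2 gives the following.

**Corollary 3 (Hyperbolic datasets).** *The Fréchet mean of given points in hyperbolic space is a closed-form function of the weights on some open set if and only if the points lie on one geodesic.*

Both statements also hold in the Poincaré ball, whose coordinates are birationally related to those of the hyperboloid.

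# Appendix

Appendix A proves Propositions 1–3, and hence Theorem 1. Appendices B and C prove the results of Sections 3.3 and 4, respectively.

## Appendix A. Proof of Theorem 1

### A.1. Tools from Differential Algebra

In this subsection, $\ell$ is any vector of $N$ analytic functions, $\lambda=e^\ell$, and $\delta$ is defined by (5). For a subfield $F\subseteq\mathcal K$, let $\operatorname{Der}_F$ be the $\mathcal K$-vector space of all derivations $D:\mathcal K\to\mathcal K$ that vanish on $F$. These abstract derivations need not obey the chain rule for $\exp$. We measure the failure by

$$\omega(D)=D\ell-D\lambda/\lambda\in\mathcal K^N.$$

We use four known facts, all in characteristic zero.

**(D1)** For a finite tuple $y$, the space $\{Dy:D\in\operatorname{Der}_F\}$ has dimension $\operatorname{trdeg}(F(y)/F)$. In particular, an element is algebraic over $F$ if and only if every $D\in\operatorname{Der}_F$ annihilates it.

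**(D2)** [22, Proposition 4] Let $\gamma_1,\dots,\gamma_m\in F$ be linearly independent over $\mathbb Q$, and let $u_j\neq0$. If $Dy=\sum_j\gamma_jDu_j/u_j$ for all $D\in\operatorname{Der}_F$, then $y$ and all $u_j$ are algebraic over $F$.

**(D3)** [2, Theorem 3] Let $\Delta$ be a set of derivations of a field, with common kernel $C$. Suppose that $vy_j=vu_j/u_j$ for all $v\in\Delta$ and $j\le m$, and that $y_1,\dots,y_m$ are $\mathbb Q$-linearly independent modulo $C$. Then $\operatorname{trdeg}(C(y,u)/C)\ge m+\operatorname{rank}(vy_j)_{v,j}$.

**(D4)** [20, Chapter 1 and Appendix D] The differential automorphisms of a linear extension $F\subseteq F'$ form a linear algebraic group $\Gamma$ over $\mathbb C$. The fixed field of a closed connected subgroup $\Gamma_1$ is a differential field. It is algebraically closed in $F'$, and $F'$ has transcendence degree $\dim\Gamma_1$ over it. The fixed field of the identity component $\Gamma^\circ$ is algebraic over $F$.

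Let $F$ be a differential field, let $D\in\operatorname{Der}_F$, and let $v=\sum_sv_s\partial_s$ with $v_s\in F$. Since $vF\subseteq F$ and $\omega(v)=0$, we have

$$[v,D]\in\operatorname{Der}_F,\qquad\omega([v,D])=v\,\omega(D)-D\,\omega(v)=v\,\omega(D). \tag{6}$$

**Lemma 1 (Constant subspace).** *For every differential field $F$, there is a subspace $\mathcal C(F)\subseteq\mathbb C^N$ whose $\mathcal K$-span equals $\omega(\operatorname{Der}_F)$. This span contains $D\ell$ for every $D\in\operatorname{Der}_F$.*

*Proof.* By (6), the subspace $\omega(\operatorname{Der}_F)$ is stable under every $\partial_s$. Take its basis in reduced echelon form. A derivative of a basis vector lies in the subspace and vanishes at all pivot positions, so it is zero. The basis is therefore constant. Let $\mathcal C(F)$ be its complex span.

Let $\gamma\in\mathbb C^N$ annihilate $\mathcal C(F)$. Then $D(\sum_b\gamma_b\ell_b)=\sum_b\gamma_bD\lambda_b/\lambda_b$ for all $D\in\operatorname{Der}_F$, where $b$ runs over the $N$ components. Write the $\gamma_b$ as integer combinations of $\mathbb Q$-independent complex numbers, and group the $\lambda_b$ into the corresponding monomials. By (D2), $\sum_b\gamma_b\ell_b$ is algebraic over $F$. Hence $\gamma$ annihilates $D\ell$. ∎

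**Lemma 2 (Descent).** *Suppose that no differential field containing $F$ has $\delta=1$. If $F\subseteq F'$ is of order one or linear and $\delta(F')=0$, then $\delta(F)=0$.*

*Proof.* Every extension satisfies

$$\delta(F)\le\delta(F')+\operatorname{trdeg}(F'/F), \tag{7}$$

which settles the case of order one.

For a linear extension, let $y$ be a component of $\ell$ or $\lambda$, and let $P$ be its monic minimal polynomial over $F'$. Let $\Gamma_1\subseteq\Gamma$ be closed, connected and one-dimensional, with fixed field $F_1$. By (D4) and the first case, $\delta(F_1)=0$. The coefficients of $P$ are thus algebraic over $F_1$, and so they belong to $F_1$.

Such subgroups generate $\Gamma^\circ$. Indeed, each element is the product of a unipotent element, which lies in a copy of $(\mathbb C,+)$ unless it is trivial, and an element of a torus. Hence $\Gamma^\circ$ fixes the coefficients of $P$. They are therefore algebraic over $F$, and so is $y$. ∎

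**Lemma 3 (Adjoining first integrals).** *Let $F$ be a differential field and $v=\sum_sv_s\partial_s$ with $v_s\in F$. Suppose that $F'$ is generated over $F$ by elements that $v$ annihilates. If $y$ and $u=e^y$ are algebraic over $F'$, then $vy$ is algebraic over $F$.*

*Proof.* Choose generators $g=(g_1,\dots,g_m)$, algebraically independent over $F$, such that $y$ and $u$ are algebraic over $F(g)$. They are then algebraic over $F_1(g)$ for some subfield $F_1\subseteq F$ that is finitely generated over $\mathbb C$. The derivation $v$ preserves $F(g)$ and extends uniquely to an algebraic closure containing $y$ and $u$.

Fix $j$. For $t\in\mathbb C$, extend the $F$-automorphism $g_j\mapsto g_j+t$ to an automorphism $\pi_t$ of this closure. It commutes with $v$ on $F(g)$, and hence everywhere by uniqueness of the extension. Thus $v(\pi_ty)=v(\pi_tu)/\pi_tu$.

All $\pi_ty$ and $\pi_tu$ are algebraic over $F_1(g)$, which has finite transcendence degree over $\mathbb C$. By (D3) with $\Delta=\{v\}$, the elements $v(\pi_ty)=\pi_t(vy)$ span a finite-dimensional $\mathbb Q$-vector space. This space is countable, so $\pi_t(vy)=\pi_{t'}(vy)$ for some $t\ne t'$.

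The coefficients of the monic minimal polynomial of $vy$ over $F(g)$ are therefore invariant under a nonzero shift of $g_j$. Being rational functions, they do not depend on $g_j$. As $j$ was arbitrary, they lie in $F$. ∎

### A.2. Proof of Proposition 1

Let $\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at a base point, and let $K$ be the identity component of its isotropy group. We identify nearby tangent spaces with $\mathfrak p$ through an analytic family of isometries. Fix a maximal abelian subspace $\mathfrak a\subseteq\mathfrak p$ and an open Weyl chamber $\mathfrak a^+$. We use the following standard facts; see [13, Chapters IV, V and VII].

**(G1)** Every regular $V\in\mathfrak p$ equals $\operatorname{Ad}(k)V^+$ with $k\in K$ and $V^+\in\mathfrak a^+$. The vector $V^+$ and the isometry $\iota_V=\operatorname{Ad}(k)|_{\mathfrak a}$ are unique and analytic in $V$. The non-regular vectors form an algebraic set of codimension at least two.

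**(G2)** The Weyl group $\mathcal W$ consists of restrictions of elements of $\operatorname{Ad}(K)$. It acts nontrivially and irreducibly on $\mathfrak a_{\mathbb C}$. Its elements therefore sum to zero and, by Burnside's theorem, span $\operatorname{End}(\mathfrak a)$.

**(G3)** If $A=\exp_XV$, then $\sigma_A\sigma_X$ is conjugate to $e^{2\operatorname{ad}V}$. Its eigenvalues include $e^{2\alpha_k(V^+)}$, where the simple restricted roots $\alpha_1,\dots,\alpha_r$ form a basis of $\mathfrak a_{\mathbb C}^*$. The roots are imaginary on $\mathfrak a$ in the compact case.

**(G4)** Off the cut locus, $\frac12d(\cdot,A)^2$ has gradient $-V$ and, by the Jacobi equation, Hessian $h(\operatorname{ad}V)|_{\mathfrak p}$. The operator $(\operatorname{ad}V)^2|_{\mathfrak p}$ is semidefinite, with a sign that depends only on $\mathcal M$. Its kernel consists of the vectors that commute with $V$.

Set $\mathcal V=\{V\in\mathfrak p^n:\sum_iw_iV_i=0\}$. The map $\theta\mapsto(x,V,z)$, with $V\in\mathcal V$, is a local analytic diffeomorphism whose inverse is given by $A_i=\exp_XV_i$. We may thus shrink $U$ so that all $V_i$ are regular. Put $\ell_i=V_i^+$ and $\iota_i=\iota_{V_i}$. We identify $\mathfrak a_{\mathbb C}^n$ with $\mathbb C^N$ through the coordinates $2\alpha_k$, while transposes always refer to the Riemannian inner product.

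Let $L(x,a)=(\log_XA)^+$. Its differential in $X$ is $-\iota_V^\top$. Indeed, moving $X$ within the flat in the direction $\iota_Vb$ changes $L$ at rate $-b$. Moving $X$ by isometries that fix $A$ leaves $L$ unchanged. The latter directions form the space $\sinh(\operatorname{ad}V)\mathfrak k$, which equals $(\iota_V\mathfrak a)^\perp$ because $V$ is regular and $A$ is not conjugate to $X$.

**Lemma 4 (Linearized mean equation).** *Every $D\in\operatorname{Der}_{\mathbb C(\theta)}$ satisfies*

$$Dx=H^{-1}\sum_iw_i\iota_i\,\omega(D)_i,\qquad D\ell=(I-M)\,\omega(D), \tag{8}$$

*where $Dx$ is read as a tangent vector.*

*Proof.* By (G3) and Assumption 1, the components of $e^{L(x,a)}$ are algebraic functions. So are all partial derivatives of $L$.

The derivation $D$ obeys the chain rule for an algebraic function of $(x,a_i)$. To see this, apply $D$ to its minimal polynomial equation. The derivative of that polynomial in the dependent variable remains nonzero after substitution, because $\theta\mapsto(x,a_i)$ is an open map.

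Write $J_i=\partial_xL(x,a_i)$. The chain rule gives $D\lambda_i/\lambda_i=J_iDx$, and hence $D\ell_i=J_iDx+\omega(D)_i$. Now apply $D$ to the stationarity condition $\sum_iw_iJ_i^\top\ell_i=0$. The terms containing $Dx$ are those of ordinary differentiation in $x$. We obtain

$$H\,Dx+\sum_iw_iJ_i^\top\omega(D)_i=0.$$

At a critical point, the coordinate Hessian agrees with the Riemannian one. Substituting $J_i=-\iota_i^\top$ yields (8). ∎

*Proof of Proposition 1.* By (8), $\omega(D)$ determines $(D\ell,D\lambda)$ linearly, and the converse is clear. Hence $\dim\mathcal C(F)=\delta(F)$ by (D1). Given $c\in\mathcal C(F)$, choose $D\in\operatorname{Der}_F$ with $\omega(D)=c$. By Lemma 1, $D\ell=(I-M)c$ lies in the $\mathcal K$-span of $\mathcal C(F)$. Thus $M(\theta)c\in\mathcal C(F)$ for all $\theta$. ∎

### A.3. Proof of Proposition 2

Let $\mathcal V'\subseteq\mathcal V$ be the set where all components are regular. It is connected by (G1). We have $H(V)=\sum_iw_ih(\operatorname{ad}V_i)$ and $H(0)=I$. Formula (4) thus defines $S$ on all of $\mathcal V'$ as a quotient of analytic functions.

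Let $\mathcal S$ be the linear span of the values of $S$. By the identity theorem, the values on any non-empty open subset already span $\mathcal S$.

*Proof of assertion (i).* For $\tau\in\mathcal W$, let $\tau_{(i)}$ act as $\tau$ on the $i$-th factor of $\mathfrak a^n$ and trivially on the others. We first show that

$$\tau_{(i)}\,\mathcal S\,\tau_{(i)}^{-1}\subseteq\mathcal S. \tag{9}$$

Since $n\ge3$, there is an arbitrarily small $V^0\in\mathcal V$ with $V^0_i=0$ and all other components regular. Fix $j\ne i$. Take as parameters $k\in K$, a vector $b$ in a small ball around $0\in\mathfrak a$, and $V_l$ in a small ball around $V_l^0$ for each $l\ne i,j$. Set $V_i=\operatorname{Ad}(k)b$, and determine $V_j$ from the constraint defining $\mathcal V$.

Define $\widetilde S$ by (4), with $\operatorname{Ad}(k)|_{\mathfrak a}$ in place of $\iota_i$. This function is analytic on the connected parameter space, and it equals $S(V)$ when $b\in\mathfrak a^+$. All its values therefore lie in $\mathcal S$. When $b\in\tau\mathfrak a^+$, we have $\iota_i=\operatorname{Ad}(k)\tau$, so that $\widetilde S=\tau_{(i)}S(V)\tau_{(i)}^{-1}$. The corresponding points $V$ fill an open subset of $\mathcal V'$. This proves (9).

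Let $\mathsf E_i$ denote the average of these conjugations over $\tau\in\mathcal W$. By (G2), it erases the off-diagonal blocks in row and column $i$. It leaves the blocks outside that row and column unchanged. For $i\ne j$, the operator $(1-\mathsf E_i)(1-\mathsf E_j)$ therefore preserves $\mathcal S$ and retains exactly the blocks $(i,j)$ and $(j,i)$.

The block $S_{ij}$ is not identically zero, since $\langle V_i^+,S_{ij}(sV)V_j^+\rangle\to\langle V_i,V_j\rangle$ as $s\downarrow0$. By (G2), the matrices $\tau S_{ij}\tau'$ span $\operatorname{End}(\mathfrak a)$. Hence, for every $B\in\operatorname{End}(\mathfrak a)$, the space $\mathcal S$ contains the matrix $E_{ij}(B)$ with block $B$ at $(i,j)$, block $B^\top$ at $(j,i)$, and zeros elsewhere.

Write $M=SW$ with $W=\operatorname{Diag}(w_1I,\dots,w_nI)$. Let a common invariant subspace contain a vector $c$ with $c_j\ne0$. For any $l\ne j$, pick $i\notin\{j,l\}$. The subspace contains

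$$E_{li}(B)W\,E_{ij}(I)Wc,$$

which equals $w_iw_jBc_j$ in factor $l$ and vanishes elsewhere. It thus contains the whole $l$-th factor for every $l\ne j$. Repeating the argument from one of these factors yields the $j$-th factor as well. ∎

*Proof of assertion (ii).* By the identity theorem, it suffices to find one point of $\mathcal V'$ where the Jacobian of $S$ has rank at least three.

Fix regular $V_1,V_4,\dots,V_n$ such that $R=-w_1V_1-\sum_{l\ge4}w_lV_l$ is regular. Put $w_2V_2=R-Y$ and $w_3V_3=Y$. Fix $b\in\mathfrak a\setminus\{0\}$, and define $g(Y)=\langle V_1,\iota_Yb\rangle$ for regular $Y$.

The function $g$ is analytic and constant along rays. It is not constant, because its values include all $\langle V_1^+,\tau b\rangle$, which by (G2) sum to zero without all being zero.

The differentials of $g(Y)$ and $g(R-Y)$ are independent on a non-empty open set. Otherwise, the radial derivative of $Y\mapsto g(R-Y)$ would vanish wherever $dg(Y)\ne0$, which is a dense set. As $g(R-Y)$ is analytic at $Y=0$, it would be constant near $0$. Then $g$ would be constant on the connected regular set. Choose $Y$ in this open set with $[Y,V_1]\ne0$.

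Consider three linear functionals of $S(sV)$:

$$\varphi_1=\sum_iw_i\operatorname{Tr}S_{ii},\qquad\varphi_2=\langle V_1^+,S_{12}b\rangle,\qquad\varphi_3=\langle V_1^+,S_{13}b\rangle.$$

They extend analytically to $s=0$, where $\varphi_2=g(R-Y)$ and $\varphi_3=g(Y)$. Since $h(z)=1+z^2/3+O(z^4)$,

$$\varphi_1=r-\frac{s^2}{3}\sum_{i,j}w_iw_j\operatorname{Tr}\big[\iota_i^\top(\operatorname{ad}V_j)^2\iota_i\big]+O(s^4).$$

By (G4), all summands have the same sign, and the one with $(i,j)=(1,3)$ is nonzero. The Jacobian determinant of $(\varphi_1,\varphi_2,\varphi_3)$ with respect to $s$ and two suitable directions of $Y$ is therefore $\beta s+O(s^2)$ with $\beta\ne0$. It is nonzero for small $s>0$. ∎

### A.4. Proof of Proposition 3

By Propositions 1 and 2, $\delta$ takes only the values $0$ and $N\ge3$.

*Assertion (i).* The vector $\ell$ is not constant, and the exponential of a non-constant algebraic function is transcendental. Thus $\delta(\mathbb C(\theta))\neq0$.

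*Assertion (ii).* Suppose that $\delta(F')=0$. This contradicts (7) for a step of order $N-1$, and Lemma 2 for a linear step.

Consider a bivariate step with arguments $u_1,u_2$. Let $v=\sum_sv_s\partial_s$ have coefficients in $F$ and satisfy $vu_1=vu_2=0$. It annihilates the generators of $F'$, so $v\ell$ is algebraic over $F$ by Lemma 3.

For any $c\in\mathbb C^N$, choose $D\in\operatorname{Der}_F$ with $\omega(D)=c$. By (6), $\omega([v,D])=0$, and then $[v,D]\ell=0$ by (8). Therefore

$$v\big((I-M)c\big)=vD\ell=Dv\ell=0.$$

Hence $vM=0$. These vector fields $v$ form a subspace of $F^q$ of dimension at least $q-2$. The Jacobian of $M$ thus has rank at most two, contrary to Proposition 2(ii).

*Assertion (iii).* Again, every $c\in\mathbb C^N$ equals $\omega(D)$ for some $D\in\operatorname{Der}_F$. If $\psi(x,z)\in F$, then the chain rule and (8) give $\langle\nabla_x\psi,H^{-1}\iota_1c_1\rangle=0$ for all $c_1$. In particular, $\langle\nabla_x\psi,H(V)^{-1}V_1\rangle=0$ on an open set of triples $(x,V,z)$.

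For fixed $(x,z)$, this identity extends over $\mathcal V$ by the identity theorem. Its linear term at $V=0$ gives $\nabla_x\psi=0$, so $\psi$ is not a statistic.

Finally, the optimal value is $f=\frac12\sum_iw_i\langle\ell_i,\ell_i\rangle$. From (8) and $\sum_iw_iV_i=0$, we get $Df=\sum_iw_i\langle\ell_i,c_i\rangle$. This is nonzero for some $c$, so $f\notin F$. ∎

## Appendix B. Proofs of Section 3.3

*Proof of Proposition 4.* Let $E$ be the algebraic closure of $\mathbb C(\theta,\ell,\lambda)$ in $\mathcal K$. It has transcendence degree $N$ over $\mathbb C(\theta)$.

If $D\in\operatorname{Der}_E$, then $\omega(D)=0$. By (6), applied to the field $\mathbb C(\theta)$, we also have $\omega([\partial_s,D])=0$. Now (8) gives $Dx=0$ and $D\partial_s\ell=-[\partial_s,D]\ell=0$. By (D1), $E$ contains $x$, $\partial_s\ell$ and $\partial_s\lambda=\lambda\,\partial_s\ell$. Hence $E$ is a differential field, and it contains the differential field $F$ generated by the statistic.

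Proposition 3(iii) forces $\delta(F)=0$. Thus $E$ is algebraic over $F$, which proves both claims. ∎

*Proof of Corollary 1.* We show by induction that, after shrinking $U$, every node is analytic and lies in a tower of algebraic and bivariate steps. Theorem 1 then applies.

If the input of a univariate node is constant, so is its output. Otherwise, shrink $U$ so that the input avoids the exceptional set. The node is then a bivariate step.

For a semialgebraic node, cell decomposition [8, Chapters 2 and 9] splits its domain into finitely many semialgebraic analytic manifolds. On each, the function is analytic and is a root of a polynomial whose coefficients are polynomials in the inputs and whose leading coefficient does not vanish. Shrink $U$ so that each polynomial defining these cells, evaluated at the inputs, is identically zero or has constant sign. The inputs then stay in one cell, and the node is an algebraic step. ∎

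## Appendix C. Proofs of Section 4

*Proof of Corollary 2.* Write $A_i=z_i\bar A_i$ with $\det\bar A_i=1$. Then $X^\star=t\bar X^\star$, where $t=\prod_iz_i^{w_i}$ and $\bar X^\star$ is the mean of the $\bar A_i$. Let $\theta$ consist of the coordinates of the $\bar A_i$ and the passive variables $(t,z_2,\dots,z_n)$.

The entries of the $A_i$ lie in a tower over $\mathbb C(\theta)$ with steps of order one. By the chain rule, adjoining its top field to any tower over these entries gives a tower in $\theta$ with steps of the same types. As $\psi(t\bar X)$ is a statistic, Theorem 1 applies with $r=p-1$. ∎

*Proof of Theorem 2.* Formula (3) shows that (ii) implies (i). Assume (i), and write $X=X^\star(w)$. Shrink $U$ so that

$$B_i=X^{-1/2}A_iX^{-1/2}=\sum_k\lambda_{ik}P_{ik}$$

has distinct analytic eigenvalues $\lambda_{ik}$ and analytic eigenprojections $P_{ik}$ of constant rank $m_{ik}$. Put $\ell_{ik}=\log\lambda_{ik}$ and $V_i=\log B_i$. We apply Appendix A.1 to this vector $\ell$.

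The Hessian of $\frac12d(\cdot,A_i)^2$ at $X$, transported to the identity, is

$$H_i(Z)=\sum_{k,l}h\Big(\frac{\ell_{ik}-\ell_{il}}2\Big)P_{ik}ZP_{il}.$$

Set $H=\sum_iw_iH_i$. Since $h(z)>1$ for real $z\ne0$, we have $H\succeq I$. In particular, $X^\star(w)$ is analytic on a neighborhood of the closed simplex.

**Step 1: Linearization.** Let $D\in\operatorname{Der}_{\mathbb C(\theta)}$. Write $X^{-1/2}D(X^{1/2})=\frac12Z+\Omega$, with $Z$ symmetric and $\Omega$ skew-symmetric. The derivation $\nabla=D+[\Omega,\cdot]$ of the matrix algebra satisfies

$$\nabla B_i=-\tfrac12(ZB_i+B_iZ).$$

Differentiating $P_{il}^2=P_{il}$ gives $P_{ik}(\nabla P_{il})P_{ik}=0$ for all $k,l$. Hence

$$P_{ik}ZP_{ik}=-\frac{D\lambda_{ik}}{\lambda_{ik}}P_{ik},\qquad P_{ik}(\nabla V_i)P_{ik}=(D\ell_{ik})P_{ik}. \tag{10}$$

For $k\ne l$, differentiating $[B_i,V_i]=0$ gives

$$P_{ik}(\nabla V_i)P_{il}=\frac{\ell_{ik}-\ell_{il}}{\lambda_{ik}-\lambda_{il}}P_{ik}(\nabla B_i)P_{il}=-h\Big(\frac{\ell_{ik}-\ell_{il}}2\Big)P_{ik}ZP_{il}.$$

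Thus $\nabla V_i=C_i-H_i(Z)$, where $C_i=\sum_k\omega(D)_{ik}P_{ik}$. Applying $\nabla$ to (2) yields

$$H(Z)=\sum_iw_iC_i. \tag{11}$$

If $\omega(D)=0$, then $Z=0$, and so $D\lambda=D\ell=0$. By (D1), $\delta(F)=\dim\mathcal C(F)$ for every differential field $F$.

**Step 2: Excluding $\delta=1$.** Let $F_0$ be generated over $\mathbb C(\theta)$ by the exponentials of all complex linear forms in $\theta$. Suppose that a differential field $F\supseteq F_0$ has $\mathcal C(F)=\mathbb Cc$ with $c\ne0$. Choose $D\in\operatorname{Der}_F$ with $\omega(D)=c$. By Lemma 1 and (10), there is $\kappa\in\mathcal K$ with

$$D\ell=(1-\kappa)c,\qquad D\lambda/\lambda=-\kappa c,\qquad P_{ik}ZP_{ik}=\kappa c_{ik}P_{ik}.$$

Put $\nu=\sum_{i,k}w_im_{ik}|c_{ik}|^2>0$.

Suppose first that $\kappa=0$. The Hermitian inner product of (11) with $Z$ gives $\langle Z,H(Z)\rangle=0$. Hence $Z=0$ and $\sum_jw_jC_j=0$ on $U$.

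Consider the segment from a point of $U$ to the $i$-th vertex of the simplex. By Rellich's theorem [15, Chapter II, § 6], a symmetric matrix that depends analytically on one real parameter has an analytic orthonormal eigenbasis. For each $j$, the $P_{jk}$ therefore continue analytically along the segment as mutually orthogonal projections of constant rank. The identity $\sum_jw_jC_j=0$ persists, and at the vertex it gives $c_{ik}=0$ for all $k$. As $i$ was arbitrary, $c=0$, a contradiction.

Suppose next that $\kappa\ne0$. The Hermitian inner product of (2) with $Z$ gives $\sum_{i,k}w_im_{ik}\bar c_{ik}\ell_{ik}=0$. Applying $D$ yields $(1-\kappa)\nu=0$, so $\kappa=1$. The inner product of (11) with $Z$ now reads

$$\nu+\sum_iw_i\sum_{k\ne l}h\Big(\frac{\ell_{ik}-\ell_{il}}2\Big)\|P_{ik}ZP_{il}\|_{\rm F}^2=\nu.$$

Consequently $Z=C_i$ for every $i$.

Pick a nonzero component $\zeta$ of $c$. The projection $\Pi=\sum_{k:c_{ik}=\zeta}P_{ik}$ is an eigenprojection of $Z$. It is thus independent of $i$ and commutes with all $B_i$. Put $y_i=\operatorname{Tr}[\Pi V_i]$. Then $e^{y_j-y_i}$ is the determinant of $B_i^{-1}B_j$ on the range of $\Pi$, which is a product of eigenvalues of the fixed matrix $A_i^{-1}A_j$. By continuity, $y_j-y_i$ is constant.

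Equation (2) gives $\sum_jw_jy_j=0$. Hence $y_i=\sum_jw_j(y_i-y_j)$ is affine in $\theta$, and $e^{y_i}\in F_0$. But $e^{y_i}=\prod_{k:c_{ik}=\zeta}\lambda_{ik}^{m_{ik}}$, so $De^{y_i}/e^{y_i}=-\zeta\operatorname{rank}\Pi\ne0$. This is again a contradiction.

**Step 3: The logarithms are affine.** Extend the tower in (i) by $\lambda$ and $\ell$, and adjoin $F_0$ to each of its fields. By Step 2, Lemma 2 applies to every step, and we obtain $\delta(F_0)=0$.

Thus $\ell$ and $\lambda$ are algebraic over $\mathbb C(\theta,e^{y_1},\dots,e^{y_m})$ for some $\mathbb Q$-independent linear forms $y_1,\dots,y_m$. We may assume that these include $\theta_1,\dots,\theta_{n-1}$. This field has transcendence degree at most $m+n-1$ over $\mathbb C$. If some $\ell_{ik}$ were not affine, then (D3) applied to $y_1,\dots,y_m,\ell_{ik}$ would give transcendence degree at least $m+n$. Hence every $\ell_{ik}$ is affine.

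**Step 4: The matrices commute.** After a congruence, assume that $A_1=I$, and write $A_j=e^{L_j}$. By Step 3 and analyticity, $\varphi(w)=d(X^\star(w),I)^2$ is a polynomial of degree at most two on the whole simplex.

Linearizing (2) at the first vertex gives $\log X^\star(w)=\sum_{j\ge2}w_jL_j$ up to second-order terms. It follows that

$$\varphi(w)=\Big\|\sum_{j\ge2}w_jL_j\Big\|_{\rm F}^2.$$

On the edge between vertices $j,l\ge2$, the mean traverses the geodesic from $A_j$ to $A_l$. Its initial velocity, transported to the identity, is $Z=\log(A_j^{-1/2}A_lA_j^{-1/2})$. Differentiating $\varphi/2$ twice along this edge at $A_j$ gives

$$\|L_j-L_l\|_{\rm F}^2=\langle Z,H_1(Z)\rangle\ge\|Z\|_{\rm F}^2=d(A_j,A_l)^2\ge\|L_j-L_l\|_{\rm F}^2.$$

The last inequality is the exponential metric increasing property [5, Theorem 6.1.4]. Equality in the first inequality means that $Z$ commutes with $B_1=A_j^{-1}$. Hence $A_l$ commutes with $A_j$. The matrices are thus simultaneously orthogonally diagonalizable, and undoing the congruence gives (ii). ∎

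*Proof of Proposition 5.* The mean has determinant $3$, and it is diagonal by symmetry. Write it as $\sqrt3\operatorname{Diag}(e^x,e^{-x})$, and set $a=\frac12\log3$. Then $x$ minimizes $(a-x)^2+2\rho^2$, where $\rho>0$ satisfies $\cosh\rho=\cosh a\cosh x$. Stationarity gives

$$\frac{a-x}{\rho}=2\beta,\qquad\beta=\frac{\cosh a\sinh x}{\sinh\rho}.$$

Hence $0<x<a<\rho$ and $0<2\beta<1$.

Suppose that $e^x$ is algebraic. Then so are $e^{a-x}$, $e^\rho$ and $\beta$. By the Gelfond–Schneider theorem, an algebraic ratio of two nonzero logarithms of algebraic numbers is rational. Thus $2\beta=u/v$ with integers $0<u<v$.

The numbers $\xi=e^{2x}\in(1,3)$ and $\zeta=e^{2\rho}>1$ satisfy

$$3^v=\xi^v\zeta^u,\qquad\frac{3(\zeta+1)^2}{\zeta}=\frac{4(\xi+1)^2}{\xi}. \tag{12}$$

Moreover, $\sinh^2\rho=\beta^2\sinh^2\rho+\frac13$, so $\sinh^2\rho$ is rational. Hence $\zeta+\zeta^{-1}$ and $\xi+\xi^{-1}$ are rational. Each of $\xi$ and $\zeta$ is thus either rational or quadratic of norm one. As both exceed one, taking norms from $\mathbb Q(\xi,\zeta)$ in the first equation of (12) shows that both are rational.

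Since $1<\xi<3$, some prime other than $3$ has $\operatorname{ord}\xi\ne0$. The first equation of (12) gives $|\operatorname{ord}\zeta|>|\operatorname{ord}\xi|$. The second gives $|\operatorname{ord}\zeta|=|\operatorname{ord}\xi|-\operatorname{ord}4\le|\operatorname{ord}\xi|$. This contradiction shows that $\sqrt3e^x$ is transcendental. ∎

*Proof of Corollary 3.* The map $X\mapsto2XX^\top+\eta$ embeds the hyperboloid into $\mathbb S^{m+1}_{++}$. It is equivariant under Lorentz transformations and has an algebraic inverse. It sends the geodesic through $(1,0,\dots,0)$ with velocity $u\in\mathbb R^m$ to the geodesic

$$t\mapsto\exp\left(2t\begin{pmatrix}0&u^\top\\u&0\end{pmatrix}\right).$$

It therefore preserves the stationarity condition of (1) and maps means to means.

Move $A_1$ to $(1,0,\dots,0)$, whose image is the identity. The images of the data are then simultaneously diagonalizable by congruence if and only if they commute. This happens if and only if the corresponding velocities $u$ are parallel. The claim follows from Theorem 2. ∎
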